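# FemtoCaching with Arbitrary Codes: An Asymptotically Tight Converse for Uniformly Distributed Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a FemtoCaching network, helpers store whole files or MDS-coded pieces of individual files. We study the expected downloading delay when a cache may hold any function of the library. We assume that users are uniformly distributed and that a link's delay is a nondecreasing function of its length divided by a gain factor. This covers power-law path loss with unequal transmit powers and with shadowing unknown at placement time. We prove a lower bound on the delay for every helper layout and every code, given by a concave program with one variable per file. In large Poisson networks, per-file MDS placement that ignores the topology approaches the bound when each cache is small compared with the effective library size. At every density it obtains at least $1-1/e$ of the optimal delay saving. In large planar networks with equal gains, we also determine the asymptotically optimal delay of whole-file placement. When caches hold many files but a small part of the library, it obtains over 96% of the saving of any code, up to a vanishing additive term. For equal gains we further bound the value of knowing the users' positions. We also show that for any planar layout whose coverage lies inside the user region, coding across files improves the saving by at most a factor of 10.

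## I. Introduction

Shanmugam, Golrezaei, Dimakis, Molisch and Caire [1] proposed placing caches at small wireless access points, called helpers, and asked what the caches should contain to minimize the expected downloading delay. They treated two kinds of placement. Storing whole files leads to an NP-hard covering problem. Storing MDS-coded pieces of each file separately leads to a linear program (LP).

Neither optimum is a limit on what the architecture can achieve, because codes that mix different files are excluded. Such codes can be better, and in general geometric networks they can be better by an unbounded factor (Section VI). The cut-set bound does not settle the matter either. It allows the same storage to serve popular files at short range and, again in full, less popular files at long range.

We show that this double use of storage is impossible on average when users are spread uniformly over the service region. This is the steady state of the random-walk mobility simulated in [1]. The resulting converse is asymptotically tight. It also supports an observation made there by simulation: little is lost by not adapting the placement to the users' current positions.

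### A. Prior Work

Placement in geometric networks has mostly been optimized within a fixed class of schemes. Examples are per-file MDS codes [1], [2], independent random placement of whole files [3], and replication on a grid [4]. Altman, Avrachenkov and Goseling [5] compare coded and uncoded storage of a single file in the plane, using the cost of reaching the nearest caches as a lower bound. Latency-optimal storage on a given graph with uniform demand is studied in [6], [7]. We know of no earlier tight converse over all codes for a wireless model with distance-dependent delays and nonuniform popularity.

The closest information-theoretic results concern symmetric multilevel diversity coding. Separate encoding of the sources is optimal when decoders read all subsets of given sizes [8], [9]. It minimizes the sum rate when they read sliding windows on a cycle [10]. We borrow the telescoping step of those proofs. Their other ingredient, an inequality of Han's type, uses a symmetry that an irregular layout with unequal ranges does not have. Without symmetry, separate encoding can fail with three encoders [11].

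Our substitute for Han's inequality is Lemma 2. One special case is classical: a union of congruent balls, or of translates of a convex set, does not lose volume when the centers are dilated [12], [13]. See also [14]. Monotonicity of entropy per unit volume is known for boxes in translation-invariant systems [15]. For uncoded placement we use a theorem of Fejes Tóth [16].

### B. Contributions

Performance is measured by the *saving*, the reduction in expected delay relative to using only the base station (BS). Users are uniformly distributed in all of the following.

- **Arbitrary codes.** We prove a converse for every layout, gain distribution and code, in any dimension (Theorem 1). It can exceed the cut-set bound on delay by an unbounded factor. Per-file MDS placement attains it asymptotically in large Poisson networks with small caches (Theorem 2).
- **Uncoded placement.** In the plane with equal gains, we determine the optimal coded and uncoded savings over all layouts, up to explicit additive errors. The limiting values differ by less than 3.8% (Theorem 3).
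- **Mobility.** In the same planar model, we bound the gain from choosing both the layout and the code after seeing the users' positions (Theorem 4).
- **Prescribed layouts.** With equal gains, and for any layout in $\mathbb R^n$ whose coverage lies inside the user region, the LP of [1] is within a factor $1+3^n$ of every code (Theorem 5).

## II. Placement model and assumptions

The library consists of independent, uniformly distributed files $W_1,\dots,W_F$ of $B$ bits each. Entropies and message lengths are measured in units of $B$ bits. As in [1], $B$ is large and we ignore the rounding of file fractions.

There are $N$ helpers at points $z_1,\dots,z_N\in\mathbb R^n$. A *code* assigns to helper $h$ a function $Z_h$ of the whole library, of length at most $M$. For a set $S$ of helpers, write $Z_S=(Z_h)_{h\in S}$. Define $W_J$ similarly, and let $[f]=\{1,\dots,f\}$.

A request comes from a point $u$, uniform in a bounded region $\Omega$. Independently of $u$, it asks for file $f$ with probability $P_f>0$. Fix a norm with unit ball $K$, and write $|\cdot|$ for volume. The *effective distance* from helper $h$ to the user is
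$$s_h=\|u-z_h\|/\xi_h ,$$
where $\xi_h>0$ is a gain factor.

The vector $\xi=(\xi_h)$ is independent of $u$, $f$ and the library. Its joint law is arbitrary, subject to $\kappa_h=\mathbb E\xi_h^n<\infty$. The code may depend on this law but not on the realization. For example, received power $p_hX_h\|u-z_h\|^{-\alpha}$, with transmit power $p_h$ and shadowing $X_h$, corresponds to $\xi_h=(p_hX_h)^{1/\alpha}$. By *equal gains* we mean $\xi_h\equiv1$.

The delay per bit is $\omega_0$ from the BS and $\omega(s_h)$ from helper $h$, where
$$\omega(s)=\omega_0-\nu([s,\infty)).$$
Here $\nu$ is any measure on $(0,R]$ of total mass at most $\omega_0$. Thus $\omega$ is nondecreasing, and a helper beyond effective distance $R$ is no better than the BS. A fixed range $r$ with link delay $\omega_1$ corresponds to a point mass $\omega_0-\omega_1$ at $r$.

Requests are served separately, as in [1]. Helper $h$ sends a function of $Z_h$ of length $b_h$, and the BS sends a function of the library of length $b_0$. The functions and lengths may depend on $(u,\xi,f)$. The user must recover $W_f$. The *saving* of the scheme is
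$$G=\omega_0-\mathbb E\Big[b_0\omega_0+\sum_h b_h\,\omega(s_h)\Big].$$

Let $A_t(u)=\{h:s_h\le t\}$ be the set of helpers within effective distance $t$.

**Lemma 1.** *Every scheme satisfies*
$$G\le\sum_f P_f\int \mathbb E\, I(W_f;Z_{A_t(u)})\,\nu(dt). \tag{1}$$
*The same bound holds for each fixed $(u,\xi)$, without the expectation.*

*Proof.* Fix $(u,\xi,f)$. Let $b$ be the total length downloaded, and let $b(t)=b_0+\sum_{h\notin A_t(u)}b_h$. Since $\omega(s)=\omega(0)+\nu((0,s))$, the delay equals
$$\omega(0)\,b+\int b(t)\,\nu(dt).$$
Decoding requires $b\ge1$. The file is also determined by $Z_{A_t(u)}$ together with the messages counted in $b(t)$. Hence
$$b(t)\ge H(W_f\mid Z_{A_t(u)})=1-I(W_f;Z_{A_t(u)}).$$
Substitute these bounds and use $\omega(0)+\nu((0,R])=\omega_0$. ∎

By Fano's inequality, allowing error probability $\varepsilon$ adds at most $\omega_0(\varepsilon+1/B)$ to (1).

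In a *per-file MDS placement*, helper $h$ stores a fraction $\rho_{f,h}$ of parity symbols of file $f$, with $\sum_f\rho_{f,h}\le M$. Write $\rho_f(S)=\sum_{h\in S}\rho_{f,h}$. Downloading from the fastest links first gives $b=1$ and $b(t)=1-\min\{1,\rho_f(A_t(u))\}$. The saving is therefore
$$\sum_f P_f\int\mathbb E\min\{1,\rho_f(A_t(u))\}\,\nu(dt). \tag{2}$$
Maximizing (2) is the coded placement LP of [1]. An *uncoded* placement has $\rho_{f,h}\in\{0,1\}$. Whenever we discuss uncoded placements, $M$ is a positive integer.

## III. Placement with arbitrary codes

Define the effective helper density and the set of feasible fractions by
$$\eta=\frac1{|\Omega|}\sum_h\kappa_h,\qquad \mathcal R=\Big\{\rho\in[0,1]^F:\sum_f\rho_f\le M\Big\}.$$
Our bound is the value of a concave program:
$$V=\max_{\rho\in\mathcal R}\ \sum_fP_f\int\min\{1,\ \rho_f\,\eta|K|t^n\}\,\nu(dt). \tag{3}$$
This is the saving that MDS placement would give if every user saw exactly $\eta|K|t^n$ helpers within effective distance $t$.

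### A. A geometric chain rule

For a set function $g$, write $g(h\mid S)=g(S\cup\{h\})-g(S)$. Submodularity is reviewed in the Appendix.

**Lemma 2.** *Fix $\xi$ and number the helpers so that $\xi_1\ge\dots\ge\xi_N$. For $v\in\xi_hK$ and $t>0$, let*
$$S_h(v,t)=\{j<h:\ \|v+(z_h-z_j)/t\|\le\xi_j\}.$$
*Then $S_h(v,t)$ is nondecreasing in $t$, and every set function $g$ with $g(\emptyset)=0$ satisfies*
$$\frac1{t^n}\int_{\mathbb R^n}g(A_t(u))\,du=\sum_h\int_{\xi_hK}g\big(h\mid S_h(v,t)\big)\,dv. \tag{4}$$
*In particular, the left side is nonincreasing in $t$ when $g$ is submodular.*

*Proof.* Let $j<h$. The function $y\mapsto\|v+y(z_h-z_j)\|$ is convex, and its value at $y=0$ is at most $\xi_h\le\xi_j$. So if it is at most $\xi_j$ at $y=1/t$, it is at most $\xi_j$ on all of $[0,1/t]$. This proves that $S_h(v,t)$ is nondecreasing in $t$.

Adding the elements of $A_t(u)$ in order gives
$$g(A_t(u))=\sum_{h\in A_t(u)}g\big(h\mid A_t(u)\cap[h-1]\big).$$
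In the term for $h$, substitute $u=z_h+tv$. The condition $h\in A_t(u)$ becomes $v\in\xi_hK$, and $A_t(u)\cap[h-1]$ becomes $S_h(v,t)$. Integration gives (4). For submodular $g$, each integrand on the right is nonincreasing in $t$. ∎

### B. The converse

**Theorem 1.** *Let users be uniform in $\Omega$. For every layout, gain law and code there is a vector $\rho\in\mathcal R$ such that*
$$\mathbb E\,I(W_f;Z_{A_t(u)})\le\min\{1,\ \rho_f\,\eta|K|t^n\}\qquad\text{for all }f\text{ and all }t>0. \tag{5}$$
*Consequently $G\le V$.*

*Proof.* Put $a(t)=|K|t^n\sum_h\kappa_h$, which equals $\mathbb E\int_{\mathbb R^n}\#A_t(u)\,du$. For a file $f$ and a set of files $J$, define
$$i_f(t)=\frac1{a(t)}\,\mathbb E\!\int_{\mathbb R^n}\! I(W_f;Z_{A_t(u)})\,du,$$
$$e_J(t)=\frac1{a(t)}\,\mathbb E\!\int_{\mathbb R^n}\! H(Z_{A_t(u)}\mid W_J)\,du.$$
Applying Lemma 2 for each value of $\xi$ shows that $e_J$ is nonincreasing. Since $H(Z_S)\le M\cdot\#S$, we have $e_\emptyset\le M$. Since $I(W_f;Z_S)\le\#S$, we have $i_f\le1$.

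Set $\rho_f=\sup_{t>0}i_f(t)\in[0,1]$. The mutual information is at most 1, and its integral over $\Omega$ is at most its integral over $\mathbb R^n$. This gives (5).

It remains to show that $\sum_f\rho_f\le M$. Choose any $t_1,\dots,t_F>0$ and renumber the files so that $t_1\le\dots\le t_F$. Independence of the files gives
$$I(W_f;Z_S)\le I(W_f;Z_S\mid W_{[f-1]})=H(Z_S\mid W_{[f-1]})-H(Z_S\mid W_{[f]}).$$
Therefore
$$\sum_f i_f(t_f)\le\sum_f\big(e_{[f-1]}(t_f)-e_{[f]}(t_f)\big)\le e_\emptyset(t_1)\le M. \tag{6}$$
The middle inequality uses $e_{[f]}(t_{f+1})\le e_{[f]}(t_f)$ and $e_{[F]}\ge0$. Taking the supremum over each $t_f$ gives $\rho\in\mathcal R$. Finally, (1) and (5) give $G\le V$. ∎

The vector $\rho$ does not depend on $P$ or $\nu$. Thus (5) applies simultaneously to several classes of uniformly distributed users, each with its own popularity distribution and delay function.

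### C. Achievability in Poisson networks

The accuracy of the bound is governed by
$$\theta=\Big(M\sum_fP_f^2\Big)^{1/2}.$$
Thus $\theta^2$ is the ratio of the cache size to the effective library size $1/\sum_fP_f^2$. It equals $M/F$ for uniform popularity, and it has order $MF^{-0.88}$ for the Zipf exponent $0.56$ used in [1]. By Cauchy–Schwarz,
$$\sum_fP_f\sqrt{\rho_f}\le\theta\qquad\text{for all }\rho\in\mathcal R. \tag{7}$$

Let $\Omega$ be a cube of side $\ell$, and let the helpers form a Poisson process of intensity $\lambda$ in $\Omega$. Each gain $\xi_h$ is the product of a power mark, known at placement time, and a shadowing variable. These pairs are i.i.d. across helpers and independent of the positions. In this subsection, $V$ is evaluated at $\eta=\lambda\,\mathbb E\xi^n<\infty$, and $\rho^*$ is a maximizer in (3).

**Theorem 2.** *In this Poisson network, with uniform users:*

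1. *Every code, even one chosen after the positions and powers are seen, has expected saving at most $V$.*
2. *The MDS placement $\rho_{f,h}=\rho_f^*$ has expected saving at least $V-\omega_0\theta/2$ in the limit $\ell\to\infty$.*
3. *In the same limit, its expected saving is at least $(1-1/e)V$. For integer $M$, the same is true of an uncoded placement chosen independently at each helper.*

*Proof.* 1) In the variables $x_f=\rho_f\eta$, program (3) maximizes a concave function subject to $0\le x_f\le\eta$ and $\sum_f x_f\le M\eta$. Hence $V$ is concave in $\eta$. Apply Theorem 1 given the positions and powers, and then apply Jensen's inequality.

2) The number of helpers in $A_t(u)$ is Poisson. Its mean tends to $m=\eta|K|t^n$ as $u$ moves away from the boundary of $\Omega$. By dominated convergence, we may compute the limit of (2) with a Poisson count $Y$ of mean $m$.

If $\rho m\le1$, then
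$$\min\{1,\rho m\}-\mathbb E\min\{1,\rho Y\}\le\rho\,\mathbb E(m-Y)^+\le\frac{\rho\sqrt m}{2}\le\frac{\sqrt\rho}{2}.$$
If $\rho m>1$, then $Y$ stochastically dominates a Poisson variable of mean $1/\rho$, so the left side is again at most $\sqrt\rho/2$. Integrate against $\nu$ and use (7).

3) We have
$$\mathbb E\min\{1,\rho Y\}\ge1-\mathbb E(1-\rho)^Y=1-e^{-\rho m}\ge(1-1/e)\min\{1,\rho m\}.$$
For integer $M$, the vertices of $\mathcal R$ are 0–1 vectors. As in [3], let each helper independently choose a random vertex with mean $\rho^*$. In the limit, file $f$ is then found in $A_t(u)$ with probability $1-e^{-\rho_f^*m}$. ∎

If only the storage per unit volume is prescribed, the answer is exact for every fixed library.

**Corollary 1.** *With uniform users, no network with $M\eta\le\sigma$ has saving greater than*
$$V_\infty(\sigma)=\max_{x\ge0,\ \sum_fx_f\le\sigma}\ \sum_fP_f\int\min\{1,x_f|K|t^n\}\,\nu(dt).$$
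*Poisson networks with $M\eta=\sigma$ and per-file MDS placement approach this value as $\ell\to\infty$ and then $M\to0$.*

*Proof.* We have $V\le V_\infty(M\eta)$, with equality when $M\le1$. Also $\theta\le\sqrt M$. Apply Theorems 1 and 2. ∎

## IV. Coded and uncoded placement in the plane

Throughout this section, $n=2$, the norm is Euclidean and the gains are equal. The region $\Omega$ is a square of side $\ell$, and $N$ is a perfect square. Thus $\eta=N/\ell^2$. The *grid layout* divides $\Omega$ into $N$ equal square cells and places a helper at the center of each.

### A. The value of coding

Let $c(a)$ be the area of the intersection of a regular hexagon of unit area with a concentric disk of area $a$. Its derivative is the fraction of the disk's boundary inside the hexagon. Hence $c$ is nondecreasing and concave, with $c(0)=0$. Removing six circular segments from the disk gives
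$$c(1)=1-\tfrac6\pi(\phi-\sin\phi\cos\phi)=0.9627\ldots,\qquad\text{where }\cos^2\phi=\frac{\pi}{2\sqrt3}.$$
Define
$$V_{\rm hex}=\max_{\rho\in\mathcal R}\sum_fP_f\int c(\rho_f\eta\pi t^2)\,\nu(dt).$$

Both $y\mapsto\min\{1,\pi y^2\}$ and $y\mapsto c(\pi y^2)$ are 4-Lipschitz on $[0,\infty)$. Indeed, their derivatives are at most $2\pi y$, and they vanish beyond the hexagon's circumradius $0.620\ldots$.

**Theorem 3.** *In this planar model with uniform users, let $G_{\rm code}$ be the supremum of the saving over all layouts of $N$ helpers and all codes. Let $G_{\rm unc}$ be the supremum over all such layouts and all uncoded placements. Put $\varepsilon_0=3\theta+4R/\ell$. Then*
$$V-\varepsilon_0\omega_0\le G_{\rm code}\le V, \tag{8}$$
$$V_{\rm hex}-(\varepsilon_0+2M^{-1/3})\,\omega_0\le G_{\rm unc}\le V_{\rm hex}. \tag{9}$$
*Both lower bounds are achieved on the grid layout, the first by per-file MDS placement. Moreover $V_{\rm hex}\ge c(1)V$, and the constant $c(1)$ is best possible.*

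*Proof.* Call a user *interior* if its distance from the boundary of $\Omega$ is at least $R$. The other users have probability at most $4R/\ell$. Let $\delta=(2\eta)^{-1/2}$ be half the diagonal of a grid cell.

*Coded placement.* The upper bound in (8) is Theorem 1. For an interior user and $t\le R$, the cells of the helpers in $A_t(u)$ cover the disk of radius $(t-\delta)_+$ about $u$, up to a null set. So there are at least $\eta\pi(t-\delta)_+^2$ such helpers. If every helper stores the optimal fractions $\rho^*$, the Lipschitz bound gives
$$\min\{1,\rho_f^*\,\#A_t(u)\}\ge\min\{1,\rho_f^*\eta\pi t^2\}-4\delta\sqrt{\rho_f^*\eta}.$$
The last term is at most $3\sqrt{\rho_f^*}$. By (7), every interior user has saving at least $V-3\theta\omega_0$. This proves (8).

*Uncoded converse.* Suppose $k_f$ helpers store file $f$. By Fejes Tóth's theorem (see the Appendix), their disks of radius $t$ cover at most a fraction $c(k_f\pi t^2/\ell^2)$ of $\Omega$. Since $(k_f/N)_f\in\mathcal R$, the upper bound in (9) follows.

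*Uncoded achievability.* Let $\rho$ attain $V_{\rm hex}$, and set $\varepsilon=M^{-1/3}$. For each file $f$, take a triangular lattice of density $(1-\varepsilon)\rho_f\eta$, shifted uniformly at random and independently of the other lattices. Assign $f$ to every helper whose cell contains a point of this lattice. A helper stores its assigned files if there are at most $M$ of them, and otherwise stores nothing.

Fix an interior user, a file $f$ and $t\le R$. The Voronoi cells of the lattice are regular hexagons. So the probability that a lattice point lies within $(t-\delta)_+$ of the user is
$$c\big((1-\varepsilon)\rho_f\eta\pi(t-\delta)_+^2\big)\ge(1-\varepsilon)\,c\big(\rho_f\eta\pi(t-\delta)_+^2\big).$$
In that event, $f$ is assigned to some helper in $A_t(u)$.

Condition on the lattice of $f$ and fix such a helper. The number of other files assigned to it is a sum of independent Bernoulli variables, with mean at most $(1-\varepsilon)M$ and variance at most $M$. By Chebyshev's inequality, it reaches $M$ with probability at most $1/(\varepsilon^2M)=\varepsilon$.

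Thus $f$ is stored in $A_t(u)$ with probability at least
$$c(\rho_f\eta\pi t^2)-3\sqrt{\rho_f}-2\varepsilon.$$
By (2) and (7), some realization achieves the lower bound in (9).

*The ratio.* Concavity and monotonicity give $c(a)\ge c(1)\min\{1,a\}$, so $V_{\rm hex}\ge c(1)V$. For equality, take uniform popularity, $M\le F$, and a single range $r$ with $M\eta\pi r^2=F$. By symmetry and concavity, $\rho_f=M/F$ solves both programs. ∎

### B. Mobility

The MDS placement above guarantees $V-3\theta\omega_0$ to every interior user, wherever that user moves. We compare it with a system that sees all user positions and may then both relocate the helpers and choose any code.

**Theorem 4.** *In the planar model with equal gains, let $U$ users be independent and uniform in $\Omega$. Let $G_{\rm snap}$ be the supremum of their average saving over layouts of $N$ helpers and codes chosen with knowledge of the users' positions, but not of their requests. Then*
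$$\mathbb E\,G_{\rm snap}\le V+\omega_0\left[4\Big(\frac{\theta^2N}{U}\Big)^{1/4}+\frac1{\sqrt U}\right].$$

*Proof.* Divide $\Omega$ into $m^2$ equal squares $Q$ of diameter $\delta=\sqrt2\,\ell/m$. Let $U_Q$ be the number of users in $Q$. For any layout and code, set
$$\psi(u)=\sum_fP_f\int I(W_f;Z_{A_{t+\delta}(u)})\,\nu(dt)\in[0,\omega_0].$$
If $u$ and $u'$ lie in the same square, then $A_t(u)\subseteq A_{t+\delta}(u')$. By Lemma 1, the saving of each user in $Q$ is at most the mean of $\psi$ over $Q$. The average saving is therefore at most
$$\frac1{|\Omega|}\int_\Omega\psi(u)\,du+\omega_0\sum_Q\Big(\frac{U_Q}U-\frac1{m^2}\Big)^+.$$

By (5), the Lipschitz bound and (7), the first term is at most
$$V+4\delta\sqrt\eta\,\theta\omega_0\le V+\frac{6\theta\omega_0\sqrt N}{m}$$
for every layout and code. The second term depends on neither. Its expectation is at most $\omega_0m/(2\sqrt U)$, because each $U_Q/U$ has mean $m^{-2}$ and variance at most $1/(m^2U)$. Choosing $m=\lceil3(\theta^2NU)^{1/4}\rceil$ completes the proof. ∎

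The bound improves with the number of users per helper, in agreement with the explanation suggested in [1]. We do not claim that the exponent $1/4$ is sharp.

## V. Prescribed helper layouts

For a strongly clustered layout, $V$ may be far from achievable. The right comparison is then with the LP for that layout. The sum in (4) has one term per helper, which lets us assign a separate price to each cache.

**Theorem 5.** *Assume equal gains and uniform users, and suppose that $\Omega\subset\mathbb R^n$ contains the ball of radius $R$ about every helper. Let $L$ be the maximum of (2) over per-file MDS placements. Then every code has saving*
$$G\le(1+3^n)\,L.$$

*Proof.* Number the files so that $P_1\ge\dots\ge P_F$. Let $\mu$ be the measure $du\,\nu(dt)/|\Omega|$ on $\mathbb R^n\times(0,R]$, and abbreviate $A=A_t(u)$. Points outside $\Omega$ have $A=\emptyset$ and contribute nothing to (1) or (2).

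*Step 1: prices.* Let $(\rho_{f,h})$ maximize (2) subject to nonnegativity and the cache constraints. Omitting the constraints $\rho_{f,h}\le1$ does not change the optimum. The right and left derivatives of (2) in $\rho_{f,h}$ are
$$p^+_{f,h}=P_f\,\mu\{h\in A,\ \rho_f(A)<1\},\qquad p^-_{f,h}=P_f\,\mu\{h\in A,\ \rho_f(A)\le1\}.$$
Put $\lambda_h=\max_fp^+_{f,h}$. If $\lambda_h>0$, then cache $h$ is full. Also $p^-_{f,h}\ge\lambda_h$ whenever $\rho_{f,h}>0$, since otherwise moving storage from $f$ to a maximizing file would improve (2). Hence
$$M\sum_h\lambda_h\le\sum_{f,h}\rho_{f,h}\,p^-_{f,h}=\sum_fP_f\int_{\rho_f(A)\le1}\rho_f(A)\,d\mu\le L. \tag{10}$$

*Step 2: splitting the information.* Define
$$T_{f,h}=\{t\in(0,R]:\rho_f(A_{2t}(z_h))<1\},\qquad \tau(dt)=\frac{|K|t^n}{|\Omega|}\,\nu(dt).$$
Each $T_{f,h}$ is an initial interval of $(0,R]$, possibly empty. If $h\in A_t(u)$, then
$$A_t(u)\subseteq A_{2t}(z_h)\subseteq A_{3t}(u).$$
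The first inclusion gives
$$P_f\,\tau(T_{f,h})\le p^+_{f,h}\le\lambda_h. \tag{11}$$

We claim that
$$I(W_f;Z_A)\le\min\{1,\rho_f(A_{3t}(u))\}+\sum_{h\in A:\ t\in T_{f,h}}I\big(W_f;Z_h\mid Z_{A\cap[h-1]},W_{[f-1]}\big). \tag{12}$$
If some $h\in A$ has $t\notin T_{f,h}$, the second inclusion shows that the first term equals 1. Otherwise the sum equals $I(W_f;Z_A\mid W_{[f-1]})$. In both cases (12) holds.

Multiply (12) by $P_f$, integrate against $\mu$ and sum over $f$. The function $S\mapsto\min\{1,\rho_f(S)\}$ is submodular. So by Lemma 2, the first term contributes at most $3^nL$.

*Step 3: one helper at a time.* Define
$$e_{h,f}(t)=\frac1{|K|}\int_KH\big(Z_h\mid Z_{S_h(v,t)},W_{[f]}\big)\,dv\in[0,M].$$
By Lemma 2, this is nonincreasing in $t$. Let $d_{h,f}=e_{h,f-1}-e_{h,f}\ge0$. After the substitution $u=z_h+tv$, the contribution of helper $h$ to the second term of (12) is
$$C_h=\sum_fP_f\int_{T_{f,h}}d_{h,f}\,d\tau.$$

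If $\lambda_h=0$, then $C_h=0$ by (11). Otherwise, let $t(q)=\inf\{t:\tau((0,t])>q\}$ be the quantile function of $\tau$, with $t(q)=R$ once $q$ reaches the total mass. Since $T_{f,h}$ is an initial interval, (11) gives
$$C_h\le\sum_fP_f\int_0^{\lambda_h/P_f}d_{h,f}(t(q))\,dq=\lambda_h\int_0^1\sum_fd_{h,f}\big(t(y\lambda_h/P_f)\big)\,dy.$$
For fixed $y$, the radii $t(y\lambda_h/P_f)$ are nondecreasing in $f$. The inner sum therefore telescopes as in (6) and is at most $M$.

So $C_h\le M\lambda_h$. By (1) and (10), $G\le3^nL+L$. ∎

## VI. Examples

**A closed form, and the gap to the cut-set bound.** In the Euclidean plane, let $\omega(s)=\min\{s^{2\beta},\omega_0\}$ with $\beta>0$. In the program of Corollary 1, a file with storage density $x$ has delay $(\pi x)^{-\beta}/(1+\beta)$, provided the BS is not used. For sufficiently large $\omega_0$, the optimum is $x_f\propto P_f^{1/(1+\beta)}$. The infimum of the delay over all layouts and codes is then
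$$D^*=\frac{\big(\sum_fP_f^{1/(1+\beta)}\big)^{1+\beta}}{(1+\beta)(\pi\sigma)^\beta}.$$
For delay proportional to distance, this allocation is the $P_f^{2/3}$ rule known for replication [4].

The cut-set bound uses only $\sum_f\mathbb E\,I(W_f;Z_{A_t(u)})\le\sigma\pi t^2$ and the fact that each term is at most 1. With the files in order of popularity, the delay bound it yields is at most $(\pi\sigma)^{-\beta}\sum_fP_ff^\beta$. For $P_f\propto f^{-(1+\beta)}$, the true value $D^*$ is larger by a factor of at least $(\ln F)^\beta/(1+\beta)$.

**Coding across files can help in a small network.** Place helpers at $0,1,2,3$ on the line, with range 1 and zero link delay. Take $\Omega=[-1,4]$, $M=\omega_0=1$ and $P=(2/3,1/3)$. The neighborhoods $\{0\},\{0,1\},\{1,2\},\{2,3\},\{3\}$ are equally likely. The code
$$(W_1,\ W_1\oplus W_2,\ W_2,\ W_1)$$
has saving $13/15$, which equals $V$.

Now consider a per-file placement with full caches, where helper $h$ holds a fraction $a_h$ of file 1. Its saving falls short of $13/15$ by at least
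$$\frac1{15}\Big[(1-a_0)+(1-a_3)+\sum_{h=0}^2|a_h+a_{h+1}-1|\Big].$$
Taking the three absolute values with signs $+,-,+$ shows that the bracket is at least 1. Thus $L\le12/15$, and the factor in Theorem 5 cannot be replaced by 1.

**The assumption on user positions is needed.** Theorem 5 covers user classes with different ranges and a common popularity if each class is uniformly distributed, since their measures $\nu$ can be averaged. For arbitrary positions in $\mathbb R^3$, no constant factor holds. The example adapts the Hadamard code.

Fix $k$, and let $q=16k^2$ and $M=1$. For $1\le j\le k$, group $j$ consists of $q^j$ files $W_{j,i}$, each with popularity proportional to $q^{-j/2}$. Helpers are indexed by pairs $(x,i)$ with $x\in\{0,1\}^k$ and $0\le i<q^k$. Place them on two skew lines according to the parity of $x$, so that helpers with the same $x$ are consecutive and ordered by $i$.

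A user belongs to class $j$ with probability proportional to $q^{-j/2}$. It has zero-delay links to exactly the helpers $\{x,x\oplus \mathbf e_j\}\times J$. Here $\mathbf e_j$ is the $j$th unit vector, $x$ is uniform, and $J$ is a uniformly chosen aligned block of $q^j$ indices. This neighborhood is cut out by a ball, namely the one whose boundary passes through the four endpoints of the two segments.

Store
$$Z_{x,i}=\bigoplus_j x_jW_{j,\,i\bmod q^j}.$$
A class-$j$ user recovers every file of group $j$ from a sum $Z_{x,i}\oplus Z_{x\oplus \mathbf e_j,i}$. Omitting the common normalizing constants, the saving is at least $k$.

Suppose instead that a per-file placement gives group $j$ an average cache share $a_j$, so that $\sum_ja_j\le1$. Class $j$ gains at most $2a_j$ from group $j$. It gains at most $2q^{-1/2}$ from all earlier groups, and at most $2q^{-1/2}$ from all later groups. The total is at most $2+4kq^{-1/2}=3$. Coding across files therefore gains a factor of at least $k/3$.

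## VII. Conclusion

For uniformly distributed users, we bounded the delay of every helper layout and every storage code by one concave program. Per-file MDS placement attains this bound in large Poisson networks, and on large planar grids with equal gains, as $\theta\to0$. In those regimes the restriction to intra-session coding in [1] costs nothing asymptotically.

The additive guarantees need $\theta$ to be small. The simulation parameters of [1] give $\theta\approx0.5$, where the converse still holds but those guarantees are weak. Our model also excludes placements that know the realized shadowing, and link rates that depend on the load. Two questions remain open: the best constant in Theorem 5, and whether a constant factor holds in the plane for arbitrary user positions and a common popularity.

## Appendix: Basic definitions

A set function $g$ is *submodular* if $g(h\mid S)\ge g(h\mid T)$ whenever $S\subseteq T$ and $h\notin T$. The function $S\mapsto H(Z_S\mid W_J)$ is submodular because conditioning cannot increase entropy. The function $S\mapsto\min\{1,\rho_f(S)\}$ is submodular because it is a concave function of a sum of nonnegative terms.

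*Fejes Tóth's theorem* [16]. Let $\Omega$ be a convex polygon with at most six sides, let $y_1,\dots,y_k\in\mathbb R^2$, and let $\varphi$ be nondecreasing on $[0,\infty)$. Let $X$ be a regular hexagon of area $|\Omega|/k$ centered at the origin. Then, in the Euclidean norm,
$$\int_\Omega\min_i\varphi(\|u-y_i\|)\,du\ge k\int_X\varphi(\|u\|)\,du.$$
Section IV uses the case $\varphi(s)=\mathbf 1\{s>t\}$.
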